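# The Saddle Points of Neural Collapse: A Benign Landscape with $\exp(K^{2-o(1)})$ Strict Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unconstrained feature model with $K$ balanced classes and enough feature dimensions, the cross-entropy loss with weight decay is known to have a benign landscape: every critical point other than the Simplex Equiangular Tight Frame (ETF) is a strict saddle. We ask how many of these saddles there are and what they look like. For an unpenalized bias and any fixed normalized weight decay below the threshold for learning, we construct $\exp(K^{2-o(1)})$ of them, pairwise inequivalent under rotations and relabelings of the classes. Each is nondegenerate modulo the symmetries of the loss. Each classifies the training set perfectly, has exact variability collapse and self-duality, and satisfies all four standard Neural Collapse metrics up to a vanishing error. In fact, almost every sign matrix of side $K^{1-o(1)}$ can be read off the predictions of some saddle. The objective has no random ingredient. Our proof randomizes the solution being sought, and uses symmetry to keep a Newton iteration delocalized.

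## 1 Introduction

Deep classifiers trained past zero error tend to reach a rigid last-layer geometry called *Neural Collapse* ($\mathcal{NC}$) [1]. The features of each class merge, the class means form a Simplex ETF, and the classifier aligns with them. The standard explanation treats the features as free variables [2, 3].

***A Benign Landscape for Neural Collapse.*** For this model, Zhu et al. [4] proved that the regularized cross-entropy loss has only two kinds of critical points: global minimizers, which exhibit $\mathcal{NC}$, and strict saddles. Their proof finds an escape direction in the null space of the classifier, and never needs to know where the saddles are.

***What Are the Saddles?*** One might expect a short list. The objective contains no data, treats all classes alike, and is a factorization of a convex problem. For the squared loss with an unpenalized bias the list is indeed short. The critical logit matrices are a fixed multiple of the orthogonal projections onto subspaces of $\mathbf 1^\perp$, so they form $K$ families, one for each rank (cf. [6, 9]). We show that cross-entropy behaves very differently.

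**Contributions of This Work.**

- ***A Superexponential Number of Saddles.*** There are at least $\exp(K^{2-\varepsilon})$ inequivalent nondegenerate strict saddles. This is far more than the number of subsets, partitions or orderings of the classes.
- ***Saddles That Pass the Tests for $\mathcal{NC}$.*** At these saddles, the four metrics used in [4] all tend to zero as $K\to\infty$, and the loss is within $o(1/K)$ of its minimum.
- ***Almost Arbitrary Confusion Patterns.*** A saddle can store almost any array of $K^{2-o(1)}$ bits in the probabilities it assigns to wrong classes, although the task has no notion of class similarity.

**Relationship to the Prior Arts.** The analysis of [4] has been extended to $d=K$ [5], to the squared loss [6], to the unregularized loss [7], and to normalized features [8]. These results show that non-optimal critical points are unstable, but do not count them. Particular non-simplex configurations appear in the dynamics under Hadamard initialization [10] and, as orthogonal sums of simplices, when $d<K-1$ [11]. We know of no earlier count of the saddles of the cross-entropy model.

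Critical points of *random* landscapes can be counted by the Kac–Rice formula [12], which is unavailable here. Among deterministic energies, many critical points have been constructed for the Riesz energy on the torus [13] and for t-SNE [14]. Closest in mechanism is [15], which designs permutation-invariant potentials on matrices with exponentially many minima in the number of entries. In our problem the potential is given, and the entrywise double wells have to be found inside it.

We borrow several ideas. Lemma B.1 uses the entropy production formula for Markov chains [17]. The role of tight frames parallels the frame potential [16]. Solving high-dimensional equations by an explicit iteration in random variables is familiar from the TAP equations [18]. Lemma A.3 is derived from an inequality of Rajendran and Tulsiani [19], and is a relative of the norm bounds for graph matrices [20].

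**Notations and Organization.** We write $J$ for an all-ones matrix, $C=I_K-J/K$, and $\|\cdot\|$ for the spectral norm. The matrix $\varphi[M]$ is obtained by applying $\varphi$ entrywise, and $M^{\circ k}$ is an entrywise power. Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 The Problem Setup

### 2.1 The Unconstrained Feature Model

With $K$ classes, $n$ samples per class and feature dimension $d$, the objective of [4] is

$$
f(W,H,b)=\frac1{Kn}\sum_{k=1}^K\sum_{i=1}^n\mathcal L_{\rm CE}(Wh_{k,i}+b,\,y_k)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|_2^2 . \tag{1}
$$

Here $W\in\mathbb R^{K\times d}$ has rows $w^k$, and $\mathcal L_{\rm CE}(z,y_k)=\log\sum_j e^{z_j}-z_k$. We take $\lambda_W,\lambda_H>0$, and $\lambda_b=0$ until Corollary 3.3. Put

$$
\lambda=K\sqrt{n\lambda_W\lambda_H},\qquad \kappa=K(1-\lambda)/\lambda,\qquad q=\log(1+\kappa).
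$$

For $\lambda\ge1$ the zero classifier is optimal, so we assume $\lambda<1$. Let $f^\star=\min f$.

### 2.2 Symmetries and Metrics

The loss is invariant under $(W,H)\mapsto(WO,O^\top H)$ for orthogonal $O$, and under adding a constant to $b$. The *orbit* of a point is its image under these maps. Two points are *equivalent* if they lie in the same orbit after a relabeling of the classes. A critical point is *nondegenerate* if the kernel of its Hessian is exactly the tangent space of its orbit. Its orbit is then isolated in the critical set.

Let $h_G$ be the global feature mean and $\overline H\in\mathbb R^{d\times K}$ the matrix of centered class means. We use the four metrics of [4], normalizing the bias by $\mathbf 1^\top b=0$:

- $\mathcal{NC}_1$ measures within-class variability, and vanishes when the features of each class coincide.
- $\mathcal{NC}_2$ and $\mathcal{NC}_3$ are the Frobenius distances from $C/\sqrt{K-1}$ to $WW^\top/\|WW^\top\|_F$ and to $W\overline H/\|W\overline H\|_F$, respectively.
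- $\mathcal{NC}_4=\|b+Wh_G\|_2$.

When all features of class $k$ equal $h_k$, the *prediction matrix* $P$ has $k$th column $\operatorname{softmax}(Wh_k+b)$.

## 3 Main Theoretical Results

### 3.1 Critical Point Conditions for (1)

We first reduce stationarity to one matrix equation. Let $\mathcal T$ be the set of symmetric $K\times K$ matrices $T$ such that $T\mathbf 1=0$ and $J+\kappa I-T$ has positive entries. For $T\in\mathcal T$, put

$$
Z(T)=C\,\log[J+\kappa I-T]\,C .
$$

**Theorem 3.1 (Critical Point Conditions).** *Every critical point of (1) satisfies $h_{k,i}=\sqrt{\lambda_W/(n\lambda_H)}\,w^k$ and $h_G=0$. Moreover, $P=\frac\lambda K(J+\kappa I-T)$ and $W\overline H=Z(T)$ for some $T\in\mathcal T$ with*

$$
T\,Z(T)=0,\qquad Z(T)\succeq0. \tag{2}
$$

*Conversely, each solution of (2) with $\operatorname{rank}Z(T)\le d$ arises from exactly one critical orbit. If $d\ge K-1$, then $T=0$ gives a global minimizer, with $Z(0)=qC$, and every critical point obeys $f-f^\star\le\lambda q\operatorname{tr}(T)/K^2$.*

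The proof is in Appendix B.

**Remark.** Variability collapse and self-duality follow from stationarity alone. Only equiangularity distinguishes the minimizer from the saddles.

### 3.2 Abundance of the Strict Saddles of (1)

**Theorem 3.2 (Superexponentially Many Saddles).** *Fix $\varepsilon\in(0,\frac14)$. Assume $d\ge K-1$ and $K^{-1/\varepsilon}\le\lambda\le1-\varepsilon$, and let*

$$
r=\lceil K^{\varepsilon/3}\rceil,\qquad p=\lfloor K/(2r+2)\rfloor .
$$

*As $K\to\infty$, uniformly in $n$, $d$ and $\lambda$, all but a vanishing fraction of the matrices $\sigma\in\{\pm1\}^{p\times p}$ admit a critical point of (1) with the following properties.*

1. *It stores $\sigma$: $\ \operatorname{sign}(\lambda/K-P_{s,p+j})=\sigma_{sj}$ for all $s,j\le p$.*
2. *It is a nondegenerate strict saddle, and $\operatorname{rank}W=K-1-p$.*
3. *It has zero training error, $\mathcal{NC}_1=0$, and $\mathcal{NC}_2,\mathcal{NC}_3,\mathcal{NC}_4\le K^{-\varepsilon/7}$. Every entry of $W\overline H$ is within $K^{-\varepsilon/7}$ of its value at the global minimizer.*
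4. *Its loss satisfies $0<f-f^\star\le\lambda K^{-1-\varepsilon/7}$.*

*In particular, for all $K\ge K_0(\varepsilon)$ there are at least $\exp(K^{2-\varepsilon})$ pairwise inequivalent saddles with properties 2–4.*

The idea is as follows. When $T$ has small entries, (2) says roughly that $T/q$ is the Gram matrix of an equal-norm tight frame. Such frames form a large manifold of approximate solutions, and higher-order terms of the logarithm decide which of them survive.

We use frames in $\mathbb R^p$ that consist of many copies of each $\pm e_s$, together with $p$ further pairs $\pm u_j$. The repeated vectors keep the frame tight at little cost. Each rescaled coordinate $t$ of each $u_j$ then obeys an equation close to $t^3=t$, and we may choose $t\approx\pm1$.

The difficulty is that the coupling between these $p^2$ equations is small only on average, while the cubic must be controlled at every entry. Choosing the signs at random supplies that control. The proof is in Appendix C.

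**Corollary 3.3.** *In the setting of Theorem 3.2, with $K\ge K_0(\varepsilon)$ and the other parameters fixed, (1) has at least $\exp(K^{2-\varepsilon})$ inequivalent nondegenerate strict saddles for all sufficiently small $\lambda_b>0$. Here orbits are taken under orthogonal maps only.*

**Remark.**

- **Sharpness of the Exponent.** The prediction matrices of any two of our saddles differ by at least $K^{-2-1/\varepsilon}$ in some entry. Only $\exp(O(K^2\log K))$ matrices in $[0,1]^{K\times K}$ can be so separated. Hence the exponent $2$ is optimal at polynomial resolution.
- **Interpretation of the Metrics.** With many classes, a zero gradient and small values of all four metrics do not certify that the minimizer has been reached. The classifier may still be missing $p\asymp K^{1-\varepsilon/3}$ dimensions.
- **How Strict the Saddles Are.** Let $g$ be the cross-entropy term as a function of the logits. The escape direction of [4] has curvature proportional to $\|\nabla g\|-\sqrt{\lambda_W\lambda_H}$. At our saddles $\|\nabla g\|=(1+\|T\|/K)\sqrt{\lambda_W\lambda_H}$ with $\|T\|\sim q$, so the relative margin is only of order $(\log K)/K$.

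## 4 Conclusion

The cross-entropy landscape behind $\mathcal{NC}$ has no spurious local minimum, yet it has $\exp(K^{2-o(1)})$ isolated saddle orbits just above the optimal value. Three questions remain.

**The Exact Count.** We do not know whether the lower bound can be raised to $\exp(cK^2)$. Our upper bound also does not cover critical points that are superpolynomially close together.

**A Strongly Penalized Bias.** The reduction in Theorem 3.1 uses $\lambda_b=0$, and Corollary 3.3 is perturbative. Large $\lambda_b$ is not covered.

**Training Dynamics.** Our results concern the landscape. They do not show that randomly initialized gradient descent passes near these saddles.

# Appendices

**Notations and Organization.** For a $p\times p$ matrix $M$, let $\operatorname{Diag}M$ be its diagonal part, $M^{\rm off}=M-\operatorname{Diag}M$, and $\operatorname{sym}M=(M+M^\top)/2$. We use a weak and a strong norm,

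$$
|M|=\|M\|_F/\sqrt p,\qquad \|M\|_\sharp=\|M\|+\sqrt p\,\max_{i,j}|M_{ij}| .
$$

The matrix $\sigma$ is uniform on $\{\pm1\}^{p\times p}$, and "w.h.p." means with probability $1-o(1)$. Implied constants depend only on $\varepsilon$ and on bounds for the degrees of polynomials. The notation $\widetilde O$ also hides powers of $\log p$. Appendix A contains the probabilistic tools, and Appendices B and C prove the two theorems.

## A Basics

**Lemma A.1 (Hypercontractivity [21, Theorem 9.21]).** *If $\varphi$ is a polynomial of degree at most $k$ in $\sigma$ and $t\ge1$, then $\mathbb E|\varphi|^{2t}\le(2t-1)^{kt}(\mathbb E\varphi^2)^t$.*

Let $M(\sigma)$ be a matrix polynomial with multilinear expansion $M_{ij}=\sum_{\mathsf e}\widehat M_{ij}(\mathsf e)\sigma^{\mathsf e}$, where $\mathsf e\subset[p]^2$. Define $M_{a,b}$ to have rows $(i,\mathsf e)$ with $|\mathsf e|=a$ and columns $(j,\mathsf e')$ with $|\mathsf e'|=b$. Its entry is $\widehat M_{ij}(\mathsf e\cup\mathsf e')$ if $\mathsf e\cap\mathsf e'=\emptyset$, and zero otherwise.

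**Lemma A.2 ([19, Theorem 1.2]).** *If $M$ has degree at most $k$ and $t\ge1$ is an integer, then, in Schatten norms,*

$$
\mathbb E\|M-\mathbb EM\|_{2t}^{2t}\le\sum_{1\le a+b\le k}(16tk)^{(a+b)t}\|M_{a,b}\|_{2t}^{2t}.
$$

Call a $p\times p$ matrix polynomial $M$ *equivariant* if one of the following three identities holds for all signed permutation matrices $O_1,O_2$:

$$
M(O_1\sigma O_2^\top)=O_1M(\sigma)O_2^\top,\qquad\text{or}\quad=O_1M(\sigma)O_1^\top,\qquad\text{or}\quad=O_2M(\sigma)O_2^\top .
$$

**Lemma A.3 (Delocalization).** *Let $M$ be equivariant of bounded degree, and suppose $|M|\le\eta$ w.h.p. for a deterministic $\eta$. Then w.h.p. $\|M\|=\widetilde O(\eta)$. In addition, $\|M\|_\sharp=\widetilde O(\eta)$ in the first case, and $\|M^{\rm off}\|_\sharp=\widetilde O(\eta)$ in the other two.*

**Proof.** Let $k$ bound the degree. Lemma A.1 and Minkowski's inequality give $\mathbb E|M|^4\le9^k(\mathbb E|M|^2)^2$. By the Paley–Zygmund inequality, the hypothesis forces $\mathbb E|M|^2\le2\eta^2$ for large $p$.

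By symmetry, all entries in the first case, and all off-diagonal entries in the other two, have the same second moment. This moment is $O(\eta^2/p)$. Lemma A.1 with $t=\lceil\log p\rceil$ and a union bound give the entrywise claims.

For the spectral norm, view $\mathsf e$ as a bipartite graph on the $2p$ row and column indices of $\sigma$. Label $(i,\mathsf e)$ by the symmetric difference of $\{i\}$ and the set of odd-degree vertices of $\mathsf e$. A label has odd size, at most $2k+1$.

Equivariance under sign changes shows that an entry of $M_{a,b}$ vanishes unless its row and column have the same label. So $M_{a,b}$ is block diagonal. Equivariance under permutations shows that labels in one $S_p\times S_p$-orbit have blocks of equal norm. Labels are nonempty and of bounded size, so each orbit has at least $p$ elements. Hence

$$
\|M_{a,b}\|^2\le\|M_{a,b}\|_F^2/p\le2^k\,\mathbb E|M|^2 .
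$$

This includes $M_{0,0}=\mathbb EM$. Each $M_{a,b}$ has at most $p^{2k+1}$ rows, so Lemma A.2 with $t=\lceil\log p\rceil$ and Markov's inequality finish the proof. ∎

## B Proof of Theorem 3.1

### B.1 Main Proof

For fixed $(W,b)$, the objective is a sum of strongly convex functions of the individual $h_{k,i}$, and these functions depend only on $k$. So $h_{k,i}=h_k$ at a critical point.

Let $c=(\lambda_W/(n\lambda_H))^{1/4}$. From now on write $W$ for $cW$, and let $M$ have rows $h_k/c$. Then $Kf$ becomes

$$
F(W,M,b)=\sum_k\mathcal L_{\rm CE}(WM^\top e_k+b,y_k)+\frac\lambda2\big(\|W\|_F^2+\|M\|_F^2\big).
$$

The critical points of $f$ correspond exactly to the common zeros of

$$
\nabla_WF=\lambda W-(I-P)M,\qquad\nabla_MF=\lambda M-(I-P)^\top W,\qquad\nabla_bF=P\mathbf 1-\mathbf 1 .
$$

At such a point, Lemma B.1 gives $W=M$ and $P=P^\top$. Thus $T:=J+\kappa I-\frac K\lambda P$ lies in $\mathcal T$. Since $\log[P]=WW^\top+b\mathbf 1^\top+\mathbf 1a^\top$ for some vector $a$, we have

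$$
\nabla_WF=\tfrac\lambda K(J-T)W,\qquad Z(T)=CWW^\top C. \tag{3}
$$

Multiplying $\nabla_WF=0$ by $\mathbf 1^\top$ gives $\mathbf 1^\top W=0$, and then $TW=0$. This proves (2).

Conversely, let $T$ solve (2), and choose $W=M$ with $WW^\top=Z(T)$. The matrix $P=\frac\lambda K(J+\kappa I-T)$ is doubly stochastic, and $\log[P]=Z(T)+b\mathbf 1^\top+\mathbf 1b^\top$ for some $b$. So $P$ is the prediction matrix of $(W,W,b)$, and all three gradients vanish. The matrix $T$ determines $W$ up to an orthogonal map and $b$ up to a constant.

Finally, consider the convex function

$$
\Phi(Z,b)=\sum_k\mathcal L_{\rm CE}(Ze_k+b,y_k)+\lambda\operatorname{tr}(CZ).
$$

We have $\Phi(WM^\top,b)\le F(W,M,b)$, with equality at critical points. There $\nabla\Phi=(-\frac\lambda KT,0)$. So $T=0$ gives a global minimizer, and convexity yields

$$
F-\min F\le\langle-\tfrac\lambda KT,\;Z(T)-qC\rangle=\tfrac{\lambda q}K\operatorname{tr}T .\qquad∎
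$$

### B.2 Supporting Lemmas

**Lemma B.1.** *At any point with $P\mathbf 1=\mathbf 1$,*

$$
\langle\nabla_WF-\nabla_MF,\,W-M\rangle\ge\lambda\|W-M\|_F^2+\frac12\sum_{j,k}(P_{jk}-P_{kj})(\log P_{jk}-\log P_{kj}).
$$

**Proof.** The left side equals

$$
\lambda\|W-M\|_F^2+\langle I-P,(W-M)(W-M)^\top\rangle+\langle P-P^\top,WM^\top\rangle .
$$

The middle term is nonnegative because a doubly stochastic matrix has norm at most one. The matrix $P-P^\top$ has zero row and column sums, so $WM^\top$ may be replaced by $\log[P]$ in the last term. ∎

**Lemma B.2.** *Let $T$ solve (2), with $\ker Z(T)=\operatorname{range}T\oplus\mathbb R\mathbf 1$. If the derivative of $T\mapsto TZ(T)$ on $\mathcal T$ is injective at $T$, then the corresponding critical points are nondegenerate.*

**Proof.** Move along a line in a direction from the kernel of the Hessian, so that $\nabla f=O(t^2)$. Dots denote derivatives at $t=0$. By strong convexity, features of the same class differ by $O(t^2)$, so we may work with $F$.

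The Hessian of $F$ in $b$ is positive definite on $\mathbf 1^\perp$. Hence a smooth $O(t^2)$ change of $b(t)$ achieves $P\mathbf 1=\mathbf 1$ exactly. Lemma B.1 then gives $W-M=O(t^2)$. Both are affine in $t$, so $W(t)=M(t)$, and the same lemma shows that $P(t)$ is symmetric.

Thus $T(t)\in\mathcal T$ and (3) holds. It follows that $\mathbf 1^\top W$, $TW$ and $TZ(T)$ are all $O(t^2)$. Injectivity gives $\dot T=0$, and therefore

$$
T\dot W=0,\qquad\mathbf 1^\top\dot W=0,\qquad\dot WW^\top+W\dot W^\top=0,\qquad\dot b\in\mathbb R\mathbf 1 .
$$

By the kernel assumption, the columns of $\dot W$ lie in $\operatorname{range}W$. Put $N=W^\dagger\dot W$ and $\Pi=W^\dagger W$. The third identity says that $N\Pi$ is antisymmetric. So $N'=N-(I-\Pi)N^\top$ is antisymmetric, and $\dot W=WN'$. The direction is therefore tangent to the orbit. ∎

## C Proof of Theorem 3.2

### C.1 Main Proof

**Parameters.** The hypotheses give $\kappa\ge\varepsilon K$ and $q=\Theta(\log K)$. Set

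$$
x=\frac q{2r+1},\qquad\tau=\frac{rx^3}{3p},\qquad\rho=r^{-1/4},
$$

$$
\ell(t)=\frac12\log\frac{1+\kappa-t}{1-t},\qquad\chi(t)=\operatorname{artanh}t-t,\qquad\nu(t)=\frac r\tau\,\chi(xt),
$$

and let $\ell_1=\ell-r\chi$ and $\ell_2=\ell-\chi$. The functions $\ell,\ell_1,\ell_2$ equal $q/2$ at zero. On $|t|\le2x$ they satisfy

$$
\ell',\ell_1',\ell_2'=\tfrac12+O(q^2/r),\qquad\ell_1''=O(q). \tag{4}
$$

For $|t|\le2$ we also have

$$
\nu(t)=pt^3+O(px^2|t|^5),\qquad\nu'(t)=3pt^2/(1-x^2t^2). \tag{5}
$$

**The Form of the Solution.** Split the classes into two copies of a set $\mathcal I$ of size $(r+1)p$, and some leftover classes. Divide $\mathcal I$ into $2p$ *groups*: $p$ heavy groups of size $r$, and $p$ singletons.

Given $p\times p$ matrices $U$ and $X\succ0$, define $R\in\mathbb R^{\mathcal I\times p}$ as follows. Its rows in the $s$th heavy group equal $e_s^\top$, and its row at the $j$th singleton is $(Ue_j)^\top$. Put

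$$
A=xRXR^\top,\qquad T=\begin{pmatrix}A&-A&0\\-A&A&0\\0&0&0\end{pmatrix}. \tag{6}
$$

The entries of $A/x$ depend only on the groups of their indices, and are given by

$$
\begin{pmatrix}X&B\\B^\top&S\end{pmatrix},\qquad B=XU,\quad S=U^\top XU. \tag{7}
$$

Let $\Lambda=\log[J+\kappa I-T]$, let $L$ be diagonal with entries $\ell(A_{ii})$, and define

$$
D=L-\chi[A],\qquad Y_-=D-A,\qquad Y_+=L+\tfrac12\log[J-A^{\circ2}].
$$

Comparing entries shows that

$$
\Lambda(y,\pm y,0)=2(Y_\pm y,\pm Y_\pm y,0),\qquad\Lambda(0,0,y)=q\,(0,0,y). \tag{8}
$$

In particular, $TZ(T)=0$ as soon as $Y_-R=0$.

**Rescaling the Equation.** Let $U_0=\sigma/\sqrt p$. Our unknown is $u=(E,Q,\alpha,\beta)$, a tuple of $p\times p$ matrices in which $Q$ is symmetric with zero diagonal and $\alpha,\beta$ are diagonal. Let $|u|$ be the sum of their weak norms, and write $\bar\alpha=\operatorname{tr}(\alpha)/p$. Set

$$
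U=U_0+E,\qquad X=\Big(1+\frac{\bar\alpha}r\Big)I-\frac{2\tau}x(\alpha-\bar\alpha I)+\frac Q{\sqrt r},\qquad\ell_*=\ell_1\Big(x+\frac{x\bar\alpha}r\Big).
$$

Let $\xi$ be diagonal with entries $(\ell_*-\ell_1(xX_{ss}))/\tau$, and let

$$
\Xi=rX+\operatorname{sym}(XUU^\top)-\frac{\ell_*}xI+\frac\tau x\Big(\xi+\nu[X^{\rm off}]+\frac1r\operatorname{sym}(\nu[B]U^\top)\Big).
$$

Define a map $\Psi$, with values in the space of unknowns, by

$$
\begin{aligned}
\Psi_1&=\nu[B]-U(I+\beta)-\xi U-\nu[X^{\rm off}]U+r^{-1}\big(U\nu[S^{\rm off}]-U\nu[B]^\top U\big),\\
\Psi_2&=r^{-1/2}\,\Xi^{\rm off},\\
\Psi_3&=\operatorname{Diag}\Xi,\\
\Psi_4&=\tfrac2x\big(\operatorname{Diag}\ell_2[xS]-\ell_*I-\tau(I+\beta)\big).
\end{aligned}
$$

By Lemma C.1, a zero of $\Psi$ solves $Y_-R=0$.

Call $u$ *tame* if $\|\alpha\|,\|\beta\|\le\rho$ and each of the seven matrices

$$
U,\quad Q,\quad B,\quad S^{\rm off},\quad pQ^{\circ3},\quad pB^{\circ3},\quad p(S^{\rm off})^{\circ3} \tag{9}
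$$

is within $\rho$ of its value at $u=0$ in the norm $\|\cdot\|_\sharp$.

Write $S_0=U_0^\top U_0$. Call $\sigma$ *typical* if, for a sufficiently large absolute constant $c_0$,

$$
\|U_0\|\le3,\qquad\|S_0^{\rm off}\|_\sharp+\|p(S_0^{\rm off})^{\circ3}\|_\sharp\le(\log p)^{c_0},\qquad\|S_0^{\circ2}-I-J/p\|\le p^{-1/8}. \tag{10}
$$

By Lemma C.3, w.h.p. $\sigma$ is typical and $\Psi$ has a tame zero. Fix such a $\sigma$ and such a zero.

**Verifying the Four Properties.** By Lemma C.4 and Theorem 3.1, $T$ gives a critical point with $\operatorname{rank}W=K-1-p$. Lemma C.4 also shows that $T\succeq0$ has entries $O(x)$ and exactly $p$ nonzero eigenvalues, each equal to $(1+o(1))q$.

*Property 1.* In the first copy of $\mathcal I$, give the label $s$ to one member of the $s$th heavy group, and the label $p+j$ to the $j$th singleton. Then $\lambda/K-P_{s,p+j}=\lambda xB_{sj}/K$, and tameness gives $|\sqrt pB_{sj}-\sigma_{sj}|\le\rho$.

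*Property 2.* Nondegeneracy follows from Lemmas B.2, C.4 and C.5. For negative curvature we use the direction of [4]. Take unit vectors $a\in\ker W$ and $y\in\operatorname{range}T$. Adding $t\,ya^\top$ to both $W$ and $M$ changes $F$ by $-\frac\lambda Kt^2\,y^\top Ty+O(t^4)$.

*Property 3.* The diagonal entries of $P$ exceed $\varepsilon$ and the others are $O(1/K)$, so all predictions are correct. Theorem 3.1 gives $\mathcal{NC}_1=0$.

Each entry of $\Lambda-qI$ is $O(|T_{ik}|)$. Hence $Z(T)-qC=C(\Lambda-qI)C$ has entries $O(x)$ and Frobenius norm $O(q\sqrt p)$. This gives $\mathcal{NC}_2=\mathcal{NC}_3=O(\sqrt{p/K})$. The centered bias is $C(\Lambda-qI)\mathbf 1/K$, so $\mathcal{NC}_4=O(q\sqrt{p/K})$. The stated bounds follow from $\sqrt{p/K}\le K^{-\varepsilon/6}$.

*Property 4.* A strict saddle is not a minimizer, and Theorem 3.1 gives $f-f^\star=O(\lambda q^2p/K^2)$.

**Counting.** Distinct $\sigma$ give distinct prediction matrices, and an equivalence class has at most $K!$ prediction matrices. For large $K$ we have $p\ge K^{1-\varepsilon/3}/3$, so the number of classes of saddles is at least $2^{p^2-1}/K!\ge\exp(K^{2-\varepsilon})$. ∎

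**Proof of Corollary 3.3.** Restrict to $\mathbf 1^\top b=0$, where the derivative along constant shifts of $b$ vanishes for every $\lambda_b$. Apply the implicit function theorem on an affine slice orthogonal to the orbit of each saddle. By invariance, the resulting critical point of the restriction is critical for $f$.

A negative eigenvalue persists for small $\lambda_b$, and so does inequivalence within our finite family. Nondegeneracy persists because the dimension of the Hessian kernel cannot increase under a small perturbation, while that of the orbit cannot decrease. ∎

### C.2 Supporting Lemmas

**Lemma C.1 (Reduction).** *Suppose $\Psi_4=0$. Then $Y_-R=0$ if and only if $\Psi=0$. Moreover, along a smooth curve with $\Psi_4=0$ and $Y_-R=O(t^2)$, we have $\Psi=O(t^2)$.*

**Proof.** Let $G=R^\top R=rI+UU^\top$. Taking one row of $DR$ from each heavy group gives the matrix

$$
\Gamma=\ell_*I-\tau\big(\xi+\nu[X^{\rm off}]+r^{-1}\nu[B]U^\top\big).
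$$

Since $\Psi_4=0$, the singleton rows of $DR$ form the matrix

$$
\Gamma'=\big(\ell_*I+\tau(I+\beta)-\tau r^{-1}\nu[S^{\rm off}]\big)U^\top-\tau\nu[B]^\top .
$$

As $AR=xRXG$, the two blocks of $Y_-R$ are $\Gamma-xXG$ and $\Gamma'-xU^\top XG$. Substitution gives

$$
\tau\Psi_1^\top=U^\top\Gamma-\Gamma',\qquad x\,\Xi=\operatorname{sym}(xXG-\Gamma).
$$

This proves the "only if" direction and the last claim.

If $\Psi=0$, then $DR=R\Gamma$, so $G\Gamma=R^\top DR$ is symmetric. Hence $N=xX-\Gamma G^{-1}$ is symmetric, and $NG+GN=2x\Xi=0$. Since $G\succ0$, we get $N=0$, and both blocks of $Y_-R$ vanish. ∎

**Lemma C.2 (Linearization).** *Let $\sigma$ be typical, and define*

$$
\Psi_{\rm lin}u=\big(2E-U_0\beta-(\alpha-\bar\alpha I)U_0,\ \ Q,\ \ \bar\alpha I+2\operatorname{Diag}(EU_0^\top),\ \ 2\operatorname{Diag}(U_0^\top E)\big).
$$

*With respect to $|\cdot|$, we have $\Psi_{\rm lin}^{-1}=O(1)$ and $\Psi(0)=O(r^{-1/2})$. At every tame $u$, $\Psi'(u)-\Psi_{\rm lin}=O(\rho)$.*

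**Proof.** Every entry of $U_0$ has square $1/p$. So $\Psi_{\rm lin}u=(f_1,f_2,f_3,f_4)$ is solved by $Q=f_2$ and, in order,

$$
\beta=f_4-\operatorname{Diag}(U_0^\top f_1),\qquad\alpha=f_3-\operatorname{Diag}(f_1U_0^\top)-\bar\beta I,\qquad2E=f_1+U_0\beta+(\alpha-\bar\alpha I)U_0. \tag{11}
$$

This bounds the inverse.

At a tame point, (5) and (10) give the following bounds. For the spectral norms, the remainder in (5) is bounded by $p$ times its largest entry.

- $\|U\|,\|\nu[B]\|=O(1)$, $\ \|X-I\|=O(r^{-1/2})$, and $S_{jj}=\sum_sU_{sj}B_{sj}=1+O(\rho)$.
- The entries of $\nu'[B]$ are $3+O(\rho)$.
- The norm $\|\nu[X^{\rm off}]\|$ and the entries of $\nu'[X^{\rm off}]$ are $O(1/r)$.
- The norm $\|\nu[S^{\rm off}]\|$ and the entries of $\nu'[S^{\rm off}]$ are $\widetilde O(1)$.

At $u=0$ we have $\xi=0$, and $\ell_*/x=r+1+O(q^2/r)$ by (4). Therefore $\Psi_1,\Psi_3,\Psi_4=\widetilde O(1/r)$ and $\Psi_2=O(r^{-1/2})$ there.

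Now differentiate at a tame point in a direction with $|\dot u|\le1$. All errors below are in the weak norm, and we use $|MN|,|NM|\le\|M\|\,|N|$. First,

$$
\dot X=O(r^{-1/2}),\quad\dot B=\dot E+O(r^{-1/2}),\quad\dot S=O(1),\quad\operatorname{Diag}\dot S=2\operatorname{Diag}(U_0^\top\dot E)+O(\rho).
$$

Also $\dot\ell_*/x=O(1/r)$ and $r\tau/x=O(q^2/p)$. Next,

$$
\xi_{ss}=2(\alpha_{ss}-\bar\alpha)\int_0^1\ell_1'\Big(x+\frac{x\bar\alpha}r-2t\tau(\alpha_{ss}-\bar\alpha)\Big)\,dt .
$$

By (4), this gives $\|\xi\|=O(\rho)$ and $\dot\xi=\dot\alpha-\dot{\bar\alpha}I+\widetilde O(1/r)$. Substituting these estimates,

$$
\begin{aligned}
\dot\Psi_1&=3\dot E-\dot E-U_0\dot\beta-(\dot\alpha-\dot{\bar\alpha}I)U_0+O(\rho),\\
\dot\Xi&=\sqrt r\,\dot Q+\dot{\bar\alpha}I+2\operatorname{sym}(\dot EU_0^\top)+O(\rho),\\
\dot\Psi_4&=2\operatorname{Diag}(U_0^\top\dot E)+O(\rho).
\end{aligned}
$$

Splitting $\dot\Xi$ into its diagonal and off-diagonal parts proves the last claim. ∎

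**Lemma C.3 (Existence).** *W.h.p., $\sigma$ is typical and $\Psi$ has a tame zero.*

**Proof.** *Step 1: typicality.* We have $\|U_0\|\to2$ in probability [22], so $|S_0^{\rm off}|=O(1)$ w.h.p. Lemma A.3, applied first to $S_0^{\rm off}$ and then to $p(S_0^{\rm off})^{\circ3}$, gives the second condition in (10).

For the third, let $N=(S_0^{\circ2}-J/p)^{\rm off}$. For $j\ne k$,

$$
N_{jk}=2p^{-2}\sum_{s<t}\sigma_{sj}\sigma_{tj}\sigma_{sk}\sigma_{tk}.
$$

In $\mathbb E\operatorname{tr}N^4$, each closed walk on four distinct indices contributes $\binom p2(2/p^2)^4$. Each of the $O(p^3)$ other walks contributes $O(p^{-4})$, by Lemma A.1. So $\mathbb E\operatorname{tr}N^4=O(1/p)$, and Markov's inequality applies.

*Step 2: small equivariant polynomials are tame.* Call $u(\sigma)$ *admissible* if $|u|=O(r^{-1/2})$ w.h.p. and its components are polynomials of bounded degree, with $E$ transforming like $\sigma$, with $Q,\alpha$ like $\sigma\sigma^\top$, and with $\beta$ like $\sigma^\top\sigma$. The matrices in (9) are then equivariant. We apply Lemma A.3 in three rounds.

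1. It gives $\|E\|_\sharp,\|Q\|_\sharp,\|\alpha\|,\|\beta\|=\widetilde O(r^{-1/2})$.
2. Hence $B-U_0$ and $S^{\rm off}-S_0^{\rm off}$ are $\widetilde O(r^{-1/2})$ in the weak norm, and therefore in the strong norm.
3. By these entrywise bounds, the three cubes in (9) differ from their values at $u=0$ by $\widetilde O(r^{-1/2})$ in the weak norm, and therefore in the strong norm.

So w.h.p. $u$ satisfies the tameness inequalities with $\widetilde O(r^{-1/2})=o(\rho)$ in place of $\rho$.

The same holds simultaneously on the whole segment between two admissible points. Indeed, along the segment the matrices in (9) are polynomials of degree at most nine, so it suffices to treat ten equally spaced points and interpolate.

*Step 3: a bounded number of iterations.* Let $\widetilde\Psi$ be obtained from $\Psi$ by replacing $\ell$ and $\chi$ everywhere by their Taylor polynomials of degree $k$. At tame points their arguments have size at most $2x=\widetilde O(K^{-\varepsilon/3})$, and $|\Psi-\widetilde\Psi|=O(K^3(2x)^k)$. Choose $k=k(\varepsilon)$ so that this is at most $K^{-10}$. Define

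$$
u^{(0)}=0,\qquad u^{(l+1)}=u^{(l)}-\Psi_{\rm lin}^{-1}\widetilde\Psi(u^{(l)}).
$$

By (11), and because $\chi$ is odd, each iterate with bounded $l$ is a polynomial of bounded degree with the required equivariance.

Suppose $u^{(l)}$ is admissible and $|\Psi(u^{(l)})|=O(r^{-1/2})$ w.h.p. This is true for $l=0$ by Lemma C.2. Then $u^{(l+1)}$ is admissible, so by Step 2 the segment between the two is tame w.h.p. Integrating Lemma C.2 along it gives

$$
|\Psi(u^{(l+1)})|\le O(\rho)\,|\Psi(u^{(l)})|+2K^{-10}.
$$

This continues the induction. Since $\rho\le K^{-\varepsilon/12}$, after $l=\lceil130/\varepsilon\rceil$ steps we have $|\Psi(u^{(l)})|=O(K^{-10})$ w.h.p.

*Step 4: an exact zero.* On the ball $|u-u^{(l)}|\le K^{-9}$, the matrices $\alpha$, $\beta$ and those in (9) vary by $O(K^{-6})$ in the strong norm. So the whole ball is tame. By Lemma C.2, the map $u\mapsto u-\Psi_{\rm lin}^{-1}\Psi(u)$ is $O(\rho)$-Lipschitz on the ball and moves its center by $O(K^{-10})$. It therefore has a fixed point there. ∎

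In the last two lemmas, $\sigma$ is typical and $u$ is a tame zero. Let $r_i\in\{1,r\}$ be the size of the group containing $i\in\mathcal I$. Tameness gives

$$
A_{ii}=(1+O(\rho))x,\qquad A_{ik}=\widetilde O(x/\sqrt p)\quad\text{for $i,k$ in different groups.} \tag{12}
$$

In particular, $T\in\mathcal T$.

**Lemma C.4 (Positivity).** *We have $\ell_*=\frac q2+(\frac12+o(1))x$ and $\ell(A_{ii})=\ell_*+r_i\chi(A_{ii})+o(x^3)$. The $p$ nonzero eigenvalues of $A$ are $\ell_*+o(x^3)$. The matrix $T$ solves (2), and $\ker Z(T)=\operatorname{range}T\oplus\mathbb R\mathbf 1$.*

**Proof.** The first claim follows from (4). The second follows from the definition of $\xi$, the equation $\Psi_4=0$, and $\tau=o(x^3)$.

By (12), the part of $\chi[A]$ between different groups has absolute row sums $\widetilde O(x^3r/\sqrt p)=o(x^3)$. Hence $D$ acts as $\ell_*I+o(x^3)$ on vectors that are constant on groups. By Lemma C.1, $A=D$ on $\operatorname{range}R$, which consists of such vectors. This proves the claim about eigenvalues.

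On all of $\mathbb R^{\mathcal I}$ we have $D=\frac q2I+o(1)$. The symmetric matrix $Y_-$ vanishes on $\operatorname{range}R$ and agrees with $D$ on the orthogonal complement. So $Y_-\succeq0$, with kernel $\operatorname{range}R$.

Also $\sum_kA_{ik}^2\le\|A\|A_{ii}=o(1)$, so $Y_+=\frac q2I+o(1)\succ0$. By (8), $\Lambda\succeq0$ with kernel $\operatorname{range}T\subset\mathbf 1^\perp$. The remaining claims follow from $Z(T)=C\Lambda C$. ∎

**Lemma C.5 (Nondegeneracy).** *The derivative of $T\mapsto TZ(T)$ on $\mathcal T$ is injective at the matrix (6).*

**Proof.** Write $Z=Z(T)$, and suppose $\dot TZ+T\dot Z=0$. Factor $T=VV^\top$, where $V=(V_0;-V_0;0)$ and $V_0=\sqrt x\,RX^{1/2}$ has rows $v_i$.

Multiplying on the left by $Z$ gives $Z\dot TZ=0$. By the description of $\ker Z$ in Lemma C.4, we can write $\dot T=V\Delta^\top+\Delta V^\top$ with $\mathbf 1^\top\Delta=0$. The equation becomes $Z\Delta+\dot ZV=0$. This says that $\Delta$ lies in the kernel of the quadratic form

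$$
\mathcal H(\Delta)=\langle\Lambda\Delta,\Delta\rangle-\frac12\sum_{i,k}\frac{(V\Delta^\top+\Delta V^\top)_{ik}^2}{(J+\kappa I-T)_{ik}}\qquad\text{on }\{\mathbf 1^\top\Delta=0\}.
$$

The form is invariant under swapping the two copies of $\mathcal I$, and under permutations within groups. It therefore splits into an *odd* part $\Delta=(\Delta_0;-\Delta_0;0)$ and an *even* part $\Delta=(\Delta_0;\Delta_0;\Delta_1)$. Each splits further into a part with zero sum on every group and a part that is constant on groups. The block $\Delta_1$ belongs to the even, group-constant part. We show that the kernel lies in the odd, group-constant part, and then apply Lemma C.2.

Let $z_i$ be the rows of $\Delta_0$, and put $a_{ik}=\langle v_i,z_k\rangle$. Expanding with (8) gives, with the sign $+$ in the even case and $-$ in the odd case,

$$
\tfrac14\mathcal H=\sum_k\phi_k(z_k)+\sum_{i,k}\psi^\pm_{ik}+\tfrac14\big(q\|\Delta_1\|_F^2-2\|V_0\Delta_1^\top\|_F^2\big),
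$$

where

$$
\begin{aligned}
\phi_k(z)&=\ell(A_{kk})\|z\|^2+2\ell'(A_{kk})\langle v_k,z\rangle^2-\sum_i\frac{\langle v_i,z\rangle^2}{1-A_{ik}^2},\\
\psi_{ik}^-&=-\operatorname{artanh}(A_{ik})\langle z_i,z_k\rangle-\frac{a_{ik}a_{ki}}{1-A_{ik}^2},\\
\psi_{ik}^+&=\tfrac12\log(1-A_{ik}^2)\langle z_i,z_k\rangle-\frac{A_{ik}a_{ik}a_{ki}}{1-A_{ik}^2}.
\end{aligned}
$$

By Lemma C.4, $V_0^\top V_0=\ell_*I+o(x^3)$. Together with (12), this shows that the sum in $\phi_k$ equals

$$
(\ell_*+o(x^3))\|z\|^2+O(rx^2)\langle v_k,z\rangle^2 .
$$

Using the formula for $\ell(A_{kk})$ in Lemma C.4, we obtain, uniformly in $k$ and $z$,

$$
\phi_k(z)=(1+o(1))\big(\tfrac13r_kx^3\|z\|^2+\langle v_k,z\rangle^2\big). \tag{13}
$$

*Zero group sums.* The total $\sum\psi^\pm_{ik}$ depends only on the group sums of the $z_i$, so it vanishes here. By (13), $\mathcal H$ is positive definite on this part, for both parities.

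*Even and constant on groups.* For a group $\gamma$, let $y_\gamma$ be the sum of its $z_i$, and let $n_\gamma$ be the unit vector along its common row $v_\gamma$. We estimate the four contributions to $\frac14\mathcal H$.

1. Since $x/r=o(x^2)$, (13) gives
$$\sum_k\phi_k=(1+o(1))\,x\sum_{\gamma\text{ singleton}}\langle n_\gamma,y_\gamma\rangle^2+o(x^2)\|y\|^2 .$$

2. By tameness, (10) and a row-sum bound, the entrywise square of (7) is within $o(1)$ in spectral norm of
$$\Theta=I_{2p}+\frac1p\begin{pmatrix}0&J\\J&J\end{pmatrix}.$$
The eigenvalues of $\Theta$ are $1$ and $(3\pm\sqrt5)/2$. The logarithmic terms contribute $-\frac{x^2}2\sum\Theta_{\gamma\gamma'}\langle y_\gamma,y_{\gamma'}\rangle+o(x^2)\|y\|^2$.

3. The remaining terms of $\psi^+$ contribute $-(1+o(1))x^2\sum_\gamma\langle n_\gamma,y_\gamma\rangle^2$ within groups. Between groups they contribute $\widetilde O(x^2/\sqrt p)\|y\|^2$, by (12) and $\|\sum_\gamma v_\gamma v_\gamma^\top\|=O(x)$.

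4. By Lemma C.4, the leftover classes contribute $-(\frac14+o(1))x\|\Delta_1\|_F^2$.

Hence $\mathcal H$ is negative definite on the subspace $\mathcal V_-$ where $\langle n_\gamma,y_\gamma\rangle=0$ for all singletons.

Define $\mathcal V_+$ by setting $\Delta_1=0$, $y_j=t_jn_j$ at the singletons, and $y_s=-\frac1p\sum_jt_jn_j$ at every heavy group, for $t\in\mathbb R^p$. These directions satisfy $\mathbf 1^\top\Delta=0$, and $\mathcal V_+$ is complementary to $\mathcal V_-$. On $\mathcal V_+$ we have $\|y\|^2\le2\|t\|^2$, so

$$
\tfrac14\mathcal H\ge\big((1+o(1))x-O(x^2)\big)\|t\|^2 .
$$

Thus $\mathcal H$ is positive definite there. If $w_++w_-$ is in the kernel, with $w_\pm\in\mathcal V_\pm$, pairing it with $w_+-w_-$ gives $\mathcal H(w_+)=\mathcal H(w_-)$. Hence $w_\pm=0$.

*Odd and constant on groups.* We have shown that $\Delta$ lies in this part. For small $t$, the matrix $(V+t\Delta)(V+t\Delta)^\top$ then has the form (6), with smooth $X(t)$ and $U(t)$. These determine $E(t)$, $Q(t)$ and $\alpha(t)$, and we define $\beta(t)$ by $\Psi_4=0$.

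By (8), the equation $Z\Delta+\dot ZV=0$ says that $Y_-R=O(t^2)$. Lemma C.1 then gives $\Psi'(u)\dot u=0$. By Lemma C.2, $\Psi'(u)$ is invertible. Therefore $\dot u=0$, and so $\dot T=0$. ∎
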